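# Honest confidence regions for the conditional extreme-value index in a Hall-type model with no regularity in the covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence statements on a conditional extreme-value index $\gamma(x)$ usually rest on a bound for the oscillation of the conditional tail in $x$. We show that no such bound is needed to cover $\gamma(x)$ outside a set of covariate values of probability $\alpha$. We assume, uniformly in $x$ and with known constants, that $\gamma$ is bounded above, that the heavier tails satisfy Hall's condition with exponent $\beta$, and that the others satisfy a moment-type bound. Any preliminary estimator then yields a region which is valid at every sample size.

We next determine how small such regions can be when $\gamma$ happens to be $s$-Hölder, $s\le 1$, and above a known positive constant, on a space of dimension $d$. For fixed $\alpha$, an upper confidence bound which does not use $s$ approaches $\gamma$ in $L^1$ at the rate $n^{-1/\max(4+2/\beta,\;2+1/\beta+d/s)}$. On the cube, at error levels of at most 5%, this rate is optimal. When $\alpha\to0$ like $n^{-\kappa+o(1)}$, $0\le\kappa<1$, a valid region shrinks to
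$$\{\gamma(x)\}\cup\Big(-\infty,\ \frac{\gamma(x)}{1-\kappa+\beta(1-2\kappa)_+}\Big],$$
whatever $s$ and $d$. For Pareto conditional laws on the cube, no valid region can exclude an interior point of this half-line that the model allows.

**AMS Subject Classifications:** 62G15, 62G20, 62G32, 62C20.

**Keywords:** Extreme-value index, random covariate, honest confidence region, moment estimator, minimax rate.

## 1 Introduction

The chance that a flood, a loss or a heat wave far exceeds all earlier records is largely governed by one number. A cumulative distribution function (cdf) belongs to the max-domain of attraction $\mathcal D(G_\gamma)$ if its sample maxima, affinely normalized, converge in law to $G_\gamma(y)=\exp(-(1+\gamma y)^{-1/\gamma})$. The number $\gamma$ is the extreme-value index. The cases $\gamma>0$, $\gamma=0$ and $\gamma<0$ define the Fréchet, Gumbel and Weibull domains; see de Haan and Ferreira [12].

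When the response $Y$ comes with a random covariate $X$, the index is a function $\gamma(x)$. Daouia *et al.* [6] estimated it in all three domains by kernel methods. Stupfler [23] did so on a general metric space, by localizing the moment estimator of Dekkers *et al.* [8]. Later work includes uniform convergence (Goegebeur *et al.* [11]), bias-corrected inference (Daouia *et al.* [7]), boosting (Velthoen *et al.* [24]) and random forests (Gnecco *et al.* [10]). To our knowledge, every available confidence statement on $\gamma(x)$ with a continuous covariate needs a model for, or a regularity condition on, the dependence of the tail on $x$. Conditions (1) and (21) in [23] are typical: they require the conditional tail to be nearly constant over the ball in which data are pooled. Whether this holds for a given bandwidth is not known to the user.

Recent papers address related questions. Peng *et al.* [21] and Yang [25] test parametric or constant models for $\gamma$, Mackay *et al.* [18] propose residual diagnostics, and Pasche *et al.* [20] construct conformal prediction intervals at extreme levels. These methods do not bound the error made on the function $\gamma$. There are also reasons to doubt that this can be done without smoothness. Pointwise intervals cannot adapt to smoothness (Low [17]). In binary regression, intervals which are valid without smoothness cannot shrink at all, even if coverage is only required on average over $X$ (Barber [2]).

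The aim of this paper is to show that the extreme-value index escapes this obstruction, and to find exactly how far. Our starting point is the decomposition $\widehat\gamma_{n,+}+\widehat\gamma_{n,-}$ of the estimator in [23]. Let $z_1,\dots,z_k$ be the log-excesses in a ball, divided by their mean $\widehat\gamma_{n,+}$. Elementary algebra gives
$$\frac{\widehat\gamma_{n,-}}{1-2\widehat\gamma_{n,-}}=\frac1k\sum_{i=1}^k\Big(1-2z_i+\frac{z_i^2}{2}\Big).$$
If $z$ is exponential with mean $R$, then $1-2z+z^2/2$ has expectation $(R-1)^2$. In the Fréchet domain, the term $\widehat\gamma_{n,-}$, designed to detect short tails, should thus measure the mean squared relative distance between $\widehat\gamma_{n,+}$ and the true indices $\gamma(X_i)$, however irregular these are. We turn this observation into finite-sample confidence regions (Theorem 1). We then obtain the optimal accuracy of upper bounds (Theorem 2) and the smallest possible limit of a valid region (Theorem 3). All results assume the uniform tail condition $(M)$ below. The last two concern the size of the regions when the true index is positive and Hölder continuous.

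Several ingredients are borrowed. Estimating the loss of a preliminary estimator to get a confidence set goes back to Li [15] and Robins and van der Vaart [22], and the first term of our rate is the analogue of Li's $n^{-1/4}$. Coverage of most points is studied by Cai *et al.* [4], and is derived from a second moment by Armstrong *et al.* [1]. The use of orthogonal polynomials to estimate moments of a mixing law is classical (Morris [19], Lindsay [16]). Our lower bounds use a randomization argument of the kind found in [2], perturbations in the style of Hall and Welsh [14] and Carpentier and Kim [5], and sparse mixtures as in Donoho and Jin [9] and Cai *et al.* [3].

Section 2 introduces the model and the statistics. The results are stated in Section 3 and proved in Section 4. The auxiliary results are proved in Section 5.

## 2 Confidence regions for the conditional extreme-value index

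We observe $2n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in E\times(0,\infty)$, where $E$ is a metric space and $n\geq2$. Let $\mu$ be the law of $X$ and $\overline F(\cdot|x)$ the conditional survival function of $Y$. Fix $0<\gamma_0<\gamma_1$, $\beta>0$ and $K\ge2$, and put $\gamma_*=\gamma_0/(1+\beta)$. Our model $\mathcal P$ is the set of laws satisfying the following condition.

**$(M)$** For every $x$, $F(\cdot|x)\in\mathcal D(G_{\gamma(x)})$, where $\gamma$ is measurable and $\gamma\le\gamma_1$. If $\gamma(x)>\gamma_*$, there is $c(x)\in[1/K,K]$ such that
$$\big|\overline F(y|x)-c(x)y^{-1/\gamma(x)}\big|\le Ky^{-(1+\beta)/\gamma(x)},\qquad y\ge1.\tag{1}$$
If $\gamma(x)\le\gamma_*$, then
$$\overline F(y|x)\le Ky^{-1/\gamma_*},\qquad y\ge1.\tag{2}$$

Inequality (1) is the second-order condition of Hall [13]. Inequality (2) holds when $\mathbb E(Y^{1/\gamma_*}|X=x)\le K$, so the three domains of attraction may coexist. Nothing links the conditional laws at different points, and $\mu$ is arbitrary. The constants in $(M)$ are taken as known. Uniform coverage requires second-order information even without a covariate; see [5, 14, 26].

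A confidence region is a family of sets $\widehat C(x)\subset\mathbb R$ such that $\mathbb 1_{\{v\in \widehat C(x)\}}$ is jointly measurable in the sample, $x$ and $v$. We call it **$(\alpha,\delta)$-honest** if
$$\inf_{P\in\mathcal P}\mathbb P\big(\mu\{x:\gamma(x)\notin\widehat C(x)\}\le\alpha\big)\ge1-\delta .$$
An upper bound $\widehat\Gamma$ is honest if $(-\infty,\widehat\Gamma(x)]$ is.

Such a bound controls extrapolation. If $\widehat\Gamma\ge\gamma_0$ is honest, then $(M)$ shows that, with probability at least $1-\delta$ and for all $x$ outside a set of measure at most $\alpha$,
$$\overline F\big((2K/p)^{\widehat\Gamma(x)}\,\big|\,x\big)\le p\quad\text{simultaneously for all }p\in(0,1).$$

We now define our statistics. Let $L_m(z)=\sum_{j=0}^m\binom mj(-z)^j/j!$ be the Laguerre polynomial of degree $m$. If $\mathcal E$ is standard exponential, then $\mathbb E\,\mathcal E^j=j!$, so that
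$$\mathbb E\,L_m(R\mathcal E)=(1-R)^m.\tag{3}$$
A *pilot* is a measurable function $g:E\to[\gamma_0,\gamma_1]$. It may be computed in any way from the first $n$ observations, on which we then condition. For an even integer $m\ge0$ and $t\in[1,n]$, set
$$\widehat S_{m,t}(g)=\frac tn\sum_{i=n+1}^{2n}L_m(Z_i)\mathbb 1_{\{Z_i>0\}},\qquad Z_i=\frac{\log Y_i}{g(X_i)}-\log t .$$
This statistic will be compared with the loss
$$\mathcal L_{m,t}(g)=\int_{\{\gamma>\gamma_*\}}\ell_{m,t}\Big(\frac{\gamma}{g}\Big)d\mu,\qquad \ell_{m,t}(R)=t^{1-1/R}(R-1)^m,$$
with the convention $0^0=1$. The weight $t^{1-1/R}$ is produced by the threshold $t^{g(x)}$. It is at least 1 wherever the pilot underestimates the index.

Throughout, we write
$$\theta=\frac{\beta}{2\beta+1},\qquad t_n=n^{1/(2\beta+1)},\qquad r_n=n^{-\theta}=t_n^{-\beta}=\sqrt{t_n/n}.$$
Thus $r_n$ is the optimal rate of estimation without a covariate [14].

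## 3 Main results

### 3.1 Finite-sample coverage

Let $\Delta_{m,t}=t^{-\beta}+\sqrt{t/n}+(t/n)(\log t)^m$. Note that $\Delta_{m,t_n}=O(r_n)$ and $\Delta_{0,n}\le3$.

**Theorem 1.** *For every even $m\ge0$ there is a constant $C_m$, depending only on $m,\gamma_0,\gamma_1,\beta,K$, with the following property. For all $n$, $t\in[1,n]$, $\delta\in(0,1)$, $P\in\mathcal P$ and every pilot $g$, with probability at least $1-\delta$,*
$$\frac{\mathcal L_{m,t}(g)}{2K}-\frac{C_m\Delta_{m,t}}{\delta}\le\widehat S_{m,t}(g)\le2K\mathcal L_{m,t}(g)+\frac{C_m\Delta_{m,t}}{\delta}.$$

The constant $C_m$ can be computed from the proof; we have not tried to make it small. Put
$$\widehat B_{m,t}(g,\delta)=2K\big(\widehat S_{m,t}(g)_++C_m\Delta_{m,t}/\delta\big).$$
By Theorem 1, for each $m$ and uniformly in $P,g,t,\delta$,
$$\mathbb P\big(\mathcal L_{m,t}(g)\le\widehat B_{m,t}(g,\delta)\big)\ge1-\delta,\qquad \widehat B_{m,t}(g,\delta)=O_{\mathbb P}\big(\mathcal L_{m,t}(g)+\Delta_{m,t}/\delta\big).\tag{4}$$
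Our basic region is
$$\widehat C_{m,t}(x;g,\alpha,\delta)=(-\infty,\gamma_*]\cup\Big\{v\in(\gamma_*,\gamma_1]:\ \ell_{m,t}\big(v/g(x)\big)\le\widehat B_{m,t}(g,\delta)/\alpha\Big\}.$$

**Corollary 1.** *This region is $(\alpha,\delta)$-honest for every $n$ and every pilot. For fixed $\alpha$ and $\delta$, the bound $\widehat\Gamma_g(x)=\sup\widehat C_{2,t_n}(x;g,\alpha,\delta)$ satisfies, uniformly in $P\in\mathcal P$ and $g$,*
$$\|\widehat\Gamma_g-\gamma\vee\gamma_0\|_\infty=O_{\mathbb P}\Big(\|g-\gamma\vee\gamma_0\|_\infty+\sqrt{r_n}+\frac{\sqrt{\mu\{\gamma_*<\gamma<\gamma_0\}}}{\log n}\Big).$$

A poor pilot therefore gives a wide but valid bound, and an accurate pilot gives a tight one. No assumption is made on $E$. Our regions do not distinguish between values below $\gamma_*$: they cover Gumbel and Weibull indices but do not estimate them.

### 3.2 Optimal accuracy of upper bounds

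To study the size of honest regions we assume the following.

**$(A)$** For each real $N\ge1$ we are given a partition $\Pi_N$ of $E$ into at most $N$ Borel sets of diameter at most $DN^{-1/d}$, where $D,d>0$ are constants.

This holds for $E=[0,1]^d$. For $s\in(0,1]$ and $H>0$, let $\mathcal S(s,H)$ be the set of $P\in\mathcal P$ such that $\gamma\ge\gamma_0$ and $|\gamma(x)-\gamma(x')|\le H\operatorname{dist}(x,x')^s$. The function $c$ and the law $\mu$ are not restricted further. Honesty is still required over the whole of $\mathcal P$.

Our pilots $\widehat g_N$ are versions of the statistic $\widehat\gamma_{n,+}$ of [23]. Let $p_n=2+(\log n)^{2/\theta}$, and consider a cell of $\Pi_N$ containing $p$ of the points $X_1,\dots,X_n$. If $p<p_n$, set $\widehat g_N=\gamma_1$ on this cell. Otherwise, let $Y_{1,p}\le\dots\le Y_{p,p}$ be the corresponding responses and $k=\lfloor p^{2\theta}\rfloor$. On this cell, $\widehat g_N$ is then the projection onto $[\gamma_0,\gamma_1]$ of
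$$\frac1k\sum_{i=1}^k\log\frac{Y_{p-i+1,p}}{Y_{p-k,p}}.\tag{5}$$

The partition is selected from the data. For integers $0\le j\le\log_2\sqrt n$, let
$$N_j=2^j\sqrt n,\qquad g_j=\widehat g_{N_j},\qquad\delta_j=\delta(1-4^{-\theta})4^{-\theta j},\qquad\widehat B_j=\widehat B_{2,t_n}(g_j,\delta_j).$$
Let $\hat\jmath$ minimize $n^{-1}\sum_{i>n}g_j(X_i)+3\gamma_1\widehat B_j^{1/2}$, and define
$$\widehat\Gamma_n=g_{\hat\jmath}\Big(1+\sqrt{\widehat B_{\hat\jmath}/\alpha}\Big).$$
This construction uses neither $s$ nor $H$. Put
$$e_n=n^{-1/(2+1/\beta+d/s)},\qquad w_n=\sqrt{r_n}\vee e_n=n^{-1/\max(4+2/\beta,\;2+1/\beta+d/s)}.$$

**Theorem 2.** *Fix $\alpha,\delta\in(0,1)$, $s\in(0,1]$ and $H>0$.*

*(i) Under $(A)$, $\widehat\Gamma_n$ is $(\alpha,\delta)$-honest for every $n$, and $\int|\widehat\Gamma_n-\gamma|\,d\mu=O_{\mathbb P}(w_n)$ uniformly over $\mathcal S(s,H)$.*

*(ii) Let $E=[0,1]^d$ and $\alpha,\delta\le1/20$. There is $c_0>0$ such that, for all large $n$, every $(\alpha,\delta)$-honest upper bound $\widehat\Gamma$ satisfies*
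$$\sup_{P\in\mathcal S(s,H)}\mathbb P\Big(\int(\widehat\Gamma-\gamma)_+\,d\mu\ge c_0w_n\Big)\ge\frac1{10}.$$

The rate $e_n$ results from the usual balance of bias and variance, and the proof shows that no estimator improves on it. Hence, when $d/s\ge2+1/\beta$, honesty without any regularity costs nothing in rate. Otherwise the accuracy is $\sqrt{r_n}$. The proof shows that this barrier is already present when $Y$ is Pareto distributed and independent of $X$.

### 3.3 The limit of honest regions

We now let the uncovered fraction vanish:
$$\alpha_n\to0,\qquad\frac{\log(1/\alpha_n)}{\log n}\to\kappa\in[0,1).\tag{6}$$
Define
$$\lambda_\kappa=\frac1{1-\kappa+\beta(1-2\kappa)_+}.$$
With the pilot $g=\widehat g_{\sqrt n}$, let
$$\widehat C_n(x)=\widehat C_{0,n}\Big(x;g,\frac{\alpha_n}2,\frac\delta2\Big)\cap\bigcap_{2\le m\le n,\ m\text{ even}}\widehat C_{m,t_n}\big(x;g,2^{-m}\alpha_n,2^{-m}\delta\big).$$

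**Theorem 3.** *Assume (6), and fix $\delta\in(0,1)$ and $\eta>0$.*

*(i) Under $(A)$, $\widehat C_n$ is $(\alpha_n,\delta)$-honest for every $n$. For all $s\in(0,1]$ and $H>0$, uniformly over $\mathcal S(s,H)$,*
$$\mu\Big\{x:\widehat C_n(x)\not\subset(-\infty,\lambda_\kappa\gamma(x)+\eta]\cup[\gamma(x)-\eta,\gamma(x)+\eta]\Big\}\xrightarrow{\mathbb P}0 .$$

*(ii) Let $X$ be uniform on $E=[0,1]^d$ and $\overline F(y|x)=y^{-1/\gamma(x)}$ for $y\geq 1$, where $\gamma:E\to[\gamma_0,\gamma_1]$ is any measurable function. Let $\lambda<\lambda_\kappa$ be a real number with $\lambda\gamma\le\gamma_1$. Then every sequence of $(\alpha_n,\delta)$-honest regions $\widetilde C_n$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\big(\mu\{x:\lambda\gamma(x)\notin\widetilde C_n(x)\}\le\eta\big)\ge1-\delta .$$

Within the range allowed by the model, the smallest possible limit is thus $\{\gamma(x)\}\cup(-\infty,\lambda_\kappa\gamma(x)]$. It depends on neither the dimension nor the smoothness. There are three regimes.

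- If $\kappa<\theta$, then $\lambda_\kappa<1$ and the limit is disconnected. For $\kappa=0$, the data certify that $\gamma(x)$ is either close to its estimate or smaller by a factor of at least about $1+\beta$. Honest lower bounds are therefore uninformative, unless the second possibility is excluded beforehand. For instance, if $\gamma\ge\gamma_0$ is known and $\gamma_1<(1+\beta)\gamma_0$, then $\widehat C_n(x)\cap[\gamma_0,\gamma_1]$ shrinks to a point when $\kappa=0$.
- If $\theta\le\kappa\le1/2$, then $\lambda_\kappa$ increases from 1 to 2. In particular, a consistent upper bound can have an uncovered fraction as small as the univariate rate $r_n$, in any dimension, but not polynomially smaller.
- If $\kappa>1/2$, then $\lambda_\kappa=1/(1-\kappa)$ and $\beta$ plays no role. This branch has the form of the detection boundary for sparse scale mixtures; compare [3].

## 4 Proofs of the main results

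The letter $C$ denotes constants which may change from line to line. They depend only on $m$ and on the constants in $(M)$ and, where these are assumed, in $(A)$ and $\mathcal S(s,H)$. We put $\Lambda=\gamma_1/\gamma_0$.

### 4.1 Finite-sample coverage

Where the pilot is too small, the threshold is too low, and both the bias and the variance of $\widehat S_{m,t}$ grow. The first lemma shows that the loss absorbs this growth.

**Lemma 1.** *Let $m\geq 0$ be even and $\eta>0$. There is $C_\eta$ such that, for all $t\ge1$ and $R\in(0,\Lambda]$,*
$$t^{1-1/R}\le e+(\log t)^m\ell_{m,t}(R),\qquad t^{1-(1+\beta)/R}\le\eta\,\ell_{m,t}(R)+C_\eta t^{-\beta}.$$

**Proof of Theorem 1.** Write $\widehat S$ and $\mathcal L$ for the statistic and the loss, $Z=\log Y/g(X)-\log t$, and $R=\gamma(x)/g(x)\le\Lambda$. For a polynomial $\psi$, Fubini's theorem gives
$$I_\psi(x):=t\,\mathbb E\big(\psi(Z)\mathbb 1_{\{Z>0\}}\,\big|\,X=x\big)=t\psi(0)G_x(0)+t\int_0^\infty\psi'(z)G_x(z)\,dz,$$
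where $G_x(z)=\overline F((te^z)^{g(x)}|x)$. Let $\|\psi\|=|\psi(0)|+\int_0^\infty|\psi'(z)|e^{-z/\Lambda}dz$.

If $\gamma(x)>\gamma_*$, then (1) gives $|G_x(z)-c(x)t^{-1/R}e^{-z/R}|\le Kt^{-(1+\beta)/R}e^{-z/\Lambda}$ for $z\geq 0$. Hence
$$\big|I_\psi(x)-c(x)t^{1-1/R}\,\mathbb E\psi(R\mathcal E)\big|\le K\|\psi\|\,t^{1-(1+\beta)/R}.\tag{7}$$
If $\gamma(x)\le\gamma_*$, then (2) and $g(x)/\gamma_*\ge1+\beta$ give
$$|I_\psi(x)|\le K\|\psi\|\,t^{-\beta}.\tag{8}$$

Take $\psi=L_m$. Use (3) and the second inequality of Lemma 1 with $\eta=1/(4K^2\|L_m\|)$, and integrate in $x$. This yields
$$\frac3{4K}\mathcal L-Ct^{-\beta}\le\mathbb E\widehat S\le\Big(K+\frac1{4K}\Big)\mathcal L+Ct^{-\beta}.\tag{9}$$
Now take $\psi=L_m^2$. Since $\mathbb EL_m^2(R\mathcal E)$ is bounded for $R\in(0,\Lambda]$, (7), (8) and the first inequality of Lemma 1 give
$$\operatorname{Var}\widehat S\le\frac tn\int I_\psi\,d\mu\le\frac{Ct}n\big(1+(\log t)^m\mathcal L\big).$$
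By Chebyshev's inequality and $\sqrt{ab}\le a/(4K)+Kb$, with probability at least $1-\delta$,
$$|\widehat S-\mathbb E\widehat S|\le\sqrt{\frac{Ct}{n\delta}}+\frac{\mathcal L}{4K}+\frac{CKt(\log t)^m}{n\delta}.$$
Together with (9), this proves the theorem. ∎

**Proof of Corollary 1.** Write $\widehat B=\widehat B_{m,t}(g,\delta)$. If $\gamma(x)$ is not covered, then $\gamma(x)>\gamma_*$ and $\ell_{m,t}(\gamma(x)/g(x))>\widehat B/\alpha$. On the event $\{\mathcal L_{m,t}(g)\le\widehat B\}$, Markov's inequality bounds the measure of such points by $\alpha$. Honesty follows from (4).

Let $\varepsilon=\|g-\gamma\vee\gamma_0\|_\infty/\gamma_0$ and $a=t_n^{1-1/(1+\varepsilon)}\ge1$. Where $\gamma\ge\gamma_0$, we have $|R-1|\le\varepsilon$, so $\ell_{2,t_n}(R)\le a\varepsilon^2$. Where $\gamma_*<\gamma<\gamma_0$, we have $R<1$, so
$$\ell_{2,t_n}(R)\le(1-R)^2t_n^{-(1-R)}\le(\log t_n)^{-2}.$$
By (4),
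$$\widehat B/a=O_{\mathbb P}\big(\varepsilon^2+r_n+\mu\{\gamma_*<\gamma<\gamma_0\}/\log^2n\big).$$
Finally, $\ell_{2,t_n}(1)=0$, and $\ell_{2,t_n}(u)\ge a(u-1)^2$ for $u\ge1+\varepsilon$. Therefore
$$g\le\widehat\Gamma_g\le g\Big(1+\varepsilon+\sqrt{\widehat B/(\alpha a)}\Big),$$
which gives the result. ∎

### 4.2 Size of the proposed regions

**Lemma 2.** *Assume $(A)$, and let $n^\zeta\le N\le n^{1-\zeta}$ for some fixed $\zeta>0$. Uniformly over $\mathcal S(s,H)$, we have $\mathcal L_{0,n}(\widehat g_N)=O_{\mathbb P}(1)$ and, for every even $m\ge2$,*
$$\int|\widehat g_N-\gamma|^md\mu+\mathcal L_{m,t_n}(\widehat g_N)=O_{\mathbb P}\Big(N^{-ms/d}+(N/n)^{(m\theta)\wedge1}+p_nN/n\Big).$$

**Proof of Theorem 2(i).** Write $\mathcal L_j=\mathcal L_{2,t_n}(g_j)$. Since $\sum_j\delta_j\le\delta$, with probability at least $1-\delta$ we have $\mathcal L_j\le\widehat B_j$ for all $j$. Moreover,
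$$\int(\gamma/g_j-1)_+^2\,d\mu\le\mathcal L_j.\tag{10}$$
Markov's inequality, applied with $j=\hat\jmath$, proves honesty.

For the rate, fix $\delta'\in(0,1)$ and apply Theorem 1 at the levels $\delta_j'=\delta'(1-2^{-\theta})2^{-\theta j}$. The sequence $1/\delta_j'-1/\delta_j$ is bounded above. As $\delta'$ is arbitrary, it follows that
$$\max_j(\mathcal L_j-\widehat B_j)_+=O_{\mathbb P}(r_n).\tag{11}$$
Chebyshev's inequality and a union bound also give
$$\max_j\Big|\frac1n\sum_{i>n}g_j(X_i)-\int g_j\,d\mu\Big|=O_{\mathbb P}\big(\sqrt{\log n/n}\big)=O_{\mathbb P}(\sqrt{r_n}).\tag{12}$$
We have $|g-\gamma|=(g-\gamma)+2(\gamma-g)_+$, and $\int(\gamma-g_j)_+d\mu\le\gamma_1\mathcal L_j^{1/2}$ by (10). Using first (11), and then (12) and the definition of $\hat\jmath$, we get
$$\begin{aligned}\int|g_{\hat\jmath}-\gamma|\,d\mu+\gamma_1\widehat B_{\hat\jmath}^{1/2}&\le\int(g_{\hat\jmath}-\gamma)\,d\mu+3\gamma_1\widehat B_{\hat\jmath}^{1/2}+O_{\mathbb P}(\sqrt{r_n})\\&\le\min_j\Big\{\int|g_j-\gamma|\,d\mu+3\gamma_1\widehat B_j^{1/2}\Big\}+O_{\mathbb P}(\sqrt{r_n}).\end{aligned}\tag{13}$$

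Let $\nu=\theta/(\theta+s/d)<1$, and let $j$ be the smallest index with $N_j\ge n^\nu$. It exists for large $n$, and $N_j\le2n^{\nu\vee(1/2)}$. Then
$$N_j^{-s/d}\le(N_j/n)^\theta\le2w_n,\qquad4^{\theta j}r_n=(N_j/n)^{2\theta},\qquad p_nN_j/n=o\big((N_j/n)^{2\theta}\big),$$
the last relation because $2\theta<1$. Lemma 2 with $m=2$ and (4) show that the right-hand side of (13) is $O_{\mathbb P}(w_n)$. Since $|\widehat\Gamma_n-g_{\hat\jmath}|\le\gamma_1(\widehat B_{\hat\jmath}/\alpha)^{1/2}$, the result follows. ∎

**Proof of Theorem 3(i).** Honesty follows from Corollary 1, because $1/2+\sum_{m=2,4,\dots}2^{-m}<1$.

Fix an even $m\ge(d/s)\vee(1/\theta)$. For $N=\sqrt n$, the bound in Lemma 2 is $O_{\mathbb P}(p_n/\sqrt n)=O_{\mathbb P}(r_n)$. By (4), every $v\in\widehat C_n(x)$ with $v>\gamma_*$ satisfies, with $R=v/g(x)$,
$$n^{1-1/R}\le O_{\mathbb P}(1)/\alpha_n\qquad\text{and}\qquad t_n^{1-1/R}(R-1)^m\le O_{\mathbb P}(t_n^{-\beta})/\alpha_n.$$
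The $O_{\mathbb P}$ terms do not depend on $x$ or $v$. The first inequality gives $1/R\ge1-\kappa-o_{\mathbb P}(1)$. If $|R-1|\ge\eta'$ for a fixed $\eta'>0$, the second gives
$$1/R\ge1+\beta-(2\beta+1)\kappa-o_{\mathbb P}(1).$$
The larger of these two limits is $1/\lambda_\kappa$. Hence, with probability tending to 1, for all $x$ and all $v\in\widehat C_n(x)$,
$$v\le\gamma_*,\qquad\text{or}\qquad|v/g(x)-1|<\eta',\qquad\text{or}\qquad v/g(x)\le\lambda_\kappa+\eta'.$$
Now $\gamma_*\le\gamma(x)/(1+\beta)\le\lambda_\kappa\gamma(x)$, and $\int|g-\gamma|\,d\mu\xrightarrow{\mathbb P}0$ by Lemma 2. Choosing $\eta'$ small enough completes the proof. ∎

### 4.3 Lower bounds

In this subsection $X$ is uniform on $[0,1]^d$. The next lemma says that an honest region must cover the index of each component of a mixture, provided that this component is not too rare.

**Lemma 3.** *Let $Q(\cdot|x)$ and $Q'(\cdot|x)$ be conditional laws satisfying $(M)$, let $\gamma'$ be the index function of $Q'$, and let $\pi\in(0,1)$. If $\widehat C$ is $(\alpha,\delta)$-honest and the sample is drawn with conditional law $(1-\pi)Q+\pi Q'$, then*
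$$\mathbb P\big(\mu\{x:\gamma'(x)\notin\widehat C(x)\}\le\alpha/\pi\big)\ge1-\delta .$$

Call a law on $[1,\infty)$ *admissible with index $R>0$* if its survival function satisfies (1) with $R$ in place of $\gamma(x)$, for some $c\in[1/K,K]$. If $V$ has such a law and $a>0$, then the law of $V^a$ is admissible with index $aR$. Let $\mathrm{Par}(R)$ have survival function $v^{-1/R}$. For $\tau>1$ and $|\varepsilon|<1/2$, let $W_\varepsilon$ have survival function
$$v^{-1}\big(1\vee (v/\tau)\big)^\varepsilon,\qquad v\ge1.$$
In particular, $W_0=\mathrm{Par}(1)$.

**Lemma 4.** *Let $0<\eta\le\beta\wedge\beta^2$. The following holds for all large $\tau$.*

*(a) If $0\le\varepsilon\le\eta\tau^{-\beta}$, then $W_\varepsilon$ is admissible with index $1/(1-\varepsilon)$, and $\chi^2(W_\varepsilon,W_0)\le2\varepsilon^2/\tau$.*

*(b) If $\varepsilon=(\eta\tau^{-\beta})^{1/2}$, there are admissible laws $Q_\pm$ with indices $1/(1\mp\varepsilon)$, and $\pi\in[1/3,2/3]$, such that $\chi^2(\pi Q_++(1-\pi)Q_-,W_0)\le3\varepsilon^4/\tau$.*

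**Lemma 5.** *Let $\pi_n\to0$ with $\pi_n=n^{-\kappa+o(1)}$, $\kappa\in[0,1)$, and let $0<\lambda<\lambda_\kappa$. For large $n$ there are $\pi_n'\sim\pi_n$ and an admissible law $Q_n$ with index 1 such that the squared Hellinger distance between $(1-\pi_n')Q_n+\pi_n'\mathrm{Par}(\lambda)$ and $\mathrm{Par}(1)$ is $o(1/n)$.*

We use two standard facts about samples of size $2n$. If two laws have $\chi^2$ divergence at most $a/n$, the total variation distance between the samples is at most $\frac12(e^{2a}-1)^{1/2}$. If their squared Hellinger distance is $o(1/n)$, this total variation distance tends to 0.

**Proof of Theorem 2(ii).** Fix $\eta>0$ as in Lemma 4, so small that $\frac12(e^{6\eta^2}-1)^{1/2}\le1/10$. It suffices to prove the bound with each of $\sqrt{r_n}$ and $e_n$ in place of $w_n$.

*The term $\sqrt{r_n}$.* Apply Lemma 4(b) with $\tau=t_n$. Then $\varepsilon=\sqrt{\eta r_n}$ and the divergence is at most $3\eta^2/n$. For large $n$, the images of $Q_\pm$ under $v\mapsto v^{\gamma_0}$ satisfy $(M)$. By Lemma 3, under their mixture, the event
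$$\mu\{\widehat\Gamma<\gamma_0/(1-\varepsilon)\}\le3\alpha$$
has probability at least $1-\delta$. It therefore has probability at least $1-\delta-1/10$ when $Y\sim\mathrm{Par}(\gamma_0)$ is independent of $X$, which is a law in $\mathcal S(s,H)$. On this event, $\int(\widehat\Gamma-\gamma_0)_+d\mu\ge(1-3\alpha)\gamma_0\varepsilon$.

*The term $e_n$.* Let $M=\lceil e_n^{-1/s}\rceil$, $\tau=e_n^{-1/\beta}$ and $\varepsilon=\eta e_n$. Choose a Lipschitz function $\varphi:[0,1]^d\to[0,1]$ which vanishes on the boundary and equals 1 on a subcube of volume $1/2$. Divide $E$ into $M^d$ equal cubes. Let $\varphi_j$ be the rescaled copy of $\varphi$ on the $j$th cube, and $A_j$ the corresponding subcube. For $\xi\in\{0,1\}^{M^d}$, let $\varepsilon_\xi=\varepsilon\sum_j\xi_j\varphi_j$. Under $P_\xi$, let $Y=V^{\gamma_0}$, where $V\sim W_{\varepsilon_\xi(x)}$ given $X=x$.

The index is $\gamma_0/(1-\varepsilon_\xi)$, and its $s$-Hölder constant is at most $C\varepsilon M^s\le C\eta$. After decreasing $\eta$, Lemma 4(a) shows that $P_\xi\in\mathcal S(s,H)$ for large $n$. It also shows that changing one coordinate of $\xi$ from 0 to 1 gives a divergence of at most $2M^{-d}\varepsilon^2/\tau\le2\eta^2/n$. Hence, if $\xi$ is uniformly distributed, any estimator of $\xi$ has an expected proportion of wrong coordinates of at least $(1-1/10)/2=0.45$.

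Set $\widehat\xi_j=1$ if $\widehat\Gamma\ge\gamma_0/(1-\varepsilon)$ on at least half of $A_j$, and $\widehat\xi_j=0$ otherwise. An error with $\xi_j=1$ leaves a set of measure at least $M^{-d}/4$ uncovered. An error with $\xi_j=0$ contributes at least $\gamma_0\varepsilon M^{-d}/4$ to $I=\int(\widehat\Gamma-\gamma)_+d\mu$. Thus, if the uncovered set has measure at most $\alpha$ and $I<\gamma_0\varepsilon/80$, the proportion of errors is at most $4\alpha+0.05\le0.25$. Consequently,
$$0.45\le0.25+\delta+\max_\xi\mathbb P_\xi(I\ge\gamma_0\varepsilon/80),$$
which proves the claim. ∎

If an arbitrary estimator is compared with the level $\gamma_0(1+\varepsilon/2)$ instead, an error of either kind costs at least $\gamma_0\varepsilon M^{-d}/8$ in $L^1(\mu)$. So no estimator has error $o_{\mathbb P}(e_n)$ uniformly over $\mathcal S(s,H)$, as stated in Section 3.2.

**Proof of Theorem 3(ii).** Let $\pi_n=\alpha_n\log(1/\alpha_n)$. Then $\pi_n\to0$, $\pi_n=n^{-\kappa+o(1)}$ and $\alpha_n/\pi_n\to0$.

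Suppose first that $\lambda>0$. Let $Q(\cdot|x)$ and $Q'(\cdot|x)$ be the images under $v\mapsto v^{\gamma(x)}$ of the laws $Q_n$ and $\mathrm{Par}(\lambda)$ of Lemma 5. Both satisfy $(M)$, and $Q'$ has index $\lambda\gamma$. Their mixture is at squared Hellinger distance $o(1/n)$ from the true law. The result follows from Lemma 3 with $\pi=\pi_n'$.

Now let $\lambda\le0$, and put $y_0=2^{\gamma_*}$. Every law on $[1,y_0]$ satisfies (2). Let $R_x$ be the law on $[1,y_0]$ with survival function
$$\Big(\frac{y_0-y}{y_0-1}\Big)^{-1/(\lambda\gamma(x))}\ \text{ if }\lambda<0,\qquad\exp\Big(-\frac{y-1}{y_0-y}\Big)\ \text{ if }\lambda=0.$$
Its index is $\lambda\gamma(x)$. Let $\mathcal U$ be the uniform law on $[1,(1+y_0)/2]$, and set
$$Q'(\cdot|x)=(1-n^{-2})\,\mathcal U+n^{-2}R_x,\qquad Q(\cdot|x)=\frac{\mathrm{Par}(\gamma(x))-\pi_n\,\mathcal U}{1-\pi_n}.$$
The Pareto densities are bounded below on $[1,y_0]$, uniformly in $x$. For large $n$, $Q(\cdot|x)$ is therefore a probability law, and it satisfies (1) with $c(x)=1/(1-\pi_n)$. The law $Q'(\cdot|x)$ has index $\lambda\gamma(x)$, and $(1-\pi_n)Q+\pi_nQ'$ is within $n^{-2}$ of the true conditional law in total variation. Lemma 3 again gives the result. ∎

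## 5 Proofs of the auxiliary results

**Proof of Lemma 1.** Note that $t^{1-(1+\beta)/R}=t^{-\beta}(t^{1-1/R})^{1+\beta}$. Both inequalities are therefore clear if $t^{1-1/R}\le e$.

Otherwise, $(R-1)\log t\ge(1-1/R)\log t>1$, so that $t^{1-1/R}\le(\log t)^m\ell_{m,t}(R)$. This proves the first inequality, and also gives
$$t^{1-(1+\beta)/R}\le t^{-\beta/\Lambda}(\log t)^m\ell_{m,t}(R).$$
The right-hand side is at most $\eta\,\ell_{m,t}(R)$ once $t$ exceeds some $t_\eta$. For $t\le t_\eta$, the left-hand side is at most $t_\eta^{1+\beta}t^{-\beta}$. ∎

**Proof of Lemma 2.** Let $A$ be a cell with $\mu(A)>0$. Put $a=\inf_A\gamma$, $b=\sup_A\gamma$ and $\omega=N^{-s/d}$. Then $b-a\le C\omega=o(1/\log n)$. Let $\overline F_A$ be the survival function of $Y$ given $X\in A$, and $U_A$ the left-continuous inverse of $1/\overline F_A$.

*Step 1: the quantile function of a cell.* By (1), for $z\ge0$,
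$$\overline F_A(e^z)=G(z)(1+\rho(z)),\qquad G(z)=\frac1{\mu(A)}\int_Ac\,e^{-z/\gamma}d\mu,\qquad|\rho(z)|\le K^2e^{-\beta z/b}.$$
The function $-\log G$ is a bijection of $\mathbb R$ with derivative in $[1/b,1/a]$, and $|\log G(0)|\le\log K$. Its inverse $\phi$ thus has derivative in $[a,b]$, and $\phi(u)\ge au-\gamma_1\log K$ for $u\ge0$.

Put $\sigma=C'e^{-\beta ua/b}$. We may choose $C'$, and then $u_0$, so that for $u\ge u_0$ we have $\sigma\le1$, $\phi(u-1)\ge0$ and $|\rho|\le\sigma/3$ on $[\phi(u-1),\infty)$. Then
$$\overline F_A(e^{\phi(u+\sigma)})\le e^{-u-\sigma}(1+\sigma/3)<e^{-u}<e^{-u+\sigma}(1-\sigma/3)\le\overline F_A(e^{\phi(u-\sigma)}).$$
It follows that
$$|\log U_A(e^u)-\phi(u)|\le Ce^{-\beta ua/b},\qquad u\ge u_0.\tag{14}$$

*Step 2: the estimator in a cell.* Suppose that $A$ contains $p\ge p_n$ of the first $n$ covariates. Conditionally on this, the responses in $A$ are distributed as $U_A(T_1),\dots,U_A(T_p)$, with independent $T_i\sim\mathrm{Par}(1)$; compare Lemma 2 in [23]. By Rényi's representation,
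$$\overline{\mathcal E}=\frac1k\sum_{i=1}^k\log\frac{T_{p-i+1,p}}{T_{p-k,p}}$$
is distributed as the mean of $k$ independent standard exponential variables. For large $n$, Chernoff's bounds give
$$\mathbb P\big(T_{p-k,p}<p/(2k)\big)\le e^{-k/4},\qquad\mathbb P\big(|\overline{\mathcal E}-1|>1/\log n\big)\le2e^{-k/(4\log^2n)}.$$
We have $k\ge\lfloor\log^4n\rfloor$, and there are at most $n$ cells. Hence the event $\Omega_n$ that neither exception occurs in any cell with $p\ge p_n$ has probability tending to 1.

On $\Omega_n$, for large $n$, (14) applies to the $k+1$ largest $T_i$. Its error term is at most $C(k/p)^{\beta a/b}\le Cp^{-\theta}$, because $\beta(1-2\theta)=\theta$ and $(1-a/b)\log n\to0$. The statistic (5) therefore lies in $[a\overline{\mathcal E}-Cp^{-\theta},\,b\overline{\mathcal E}+Cp^{-\theta}]$. Projection onto $[\gamma_0,\gamma_1]$ can only reduce its error, so
$$\sup_A|\widehat g_N-\gamma|\le C\big(\omega+|\overline{\mathcal E}-1|+p^{-\theta}\big)\le C/\log n.\tag{15}$$

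*Step 3: summation over cells.* On the remaining cells, $\widehat g_N=\gamma_1\ge\gamma$. Thus, on $\Omega_n$, we have $t^{1-\widehat g_N/\gamma}\le C$ everywhere, for all $t\in[1,n]$. On this event,
$$\mathcal L_{0,n}(\widehat g_N)\le C,\qquad\mathcal L_{m,t_n}(\widehat g_N)\le C\int|\widehat g_N-\gamma|^md\mu.$$

Let $q=(m\theta)\wedge1$, and let $p_A$ be the binomial count of the cell $A$. From (15) and $\mathbb E|\overline{\mathcal E}-1|^m\le Ck^{-m/2}\le Cp^{-m\theta}$, we get
$$\mathbb E\Big[\mathbb 1_{\Omega_n}\int|\widehat g_N-\gamma|^md\mu\Big]\le C\sum_A\mu(A)\Big\{\omega^m+\mathbb E(1+p_A)^{-q}+\mathbb P(p_A<p_n)\Big\}.$$
Since $\mathbb E(1+p_A)^{-1}\le1/(n\mu(A))$, the inequalities of Jensen and Markov bound the last two terms in braces by $(n\mu(A))^{-q}$ and $2p_n/(n\mu(A))$. Finally, $\sum_A\mu(A)^{1-q}\le N^q$ by concavity. This gives the stated bound. ∎

**Proof of Lemma 3.** Divide $E$ into $M$ cells of measure $1/M$. Select each cell independently with probability $\pi$, and let $S$ be the union of the selected cells. Given $S$, draw the sample with conditional law $Q'$ on $S$ and $Q$ elsewhere. This law belongs to $\mathcal P$. Writing $\mathcal N=\{x:\gamma'(x)\notin\widehat C(x)\}$, honesty gives
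$$\mathbb P\big(\mu(\mathcal N\cap S)\le\alpha\big)\ge1-\delta.$$

Given the sample, the cells containing no $X_i$ are still selected independently with probability $\pi$. Their contribution to $\mu(\mathcal N\cap S)$ has conditional mean at least $\pi\mu(\mathcal N)-2n/M$ and conditional variance at most $1/M$. By Chebyshev's inequality,
$$\mathbb P\big(\pi\mu(\mathcal N)\le\alpha+2n/M+M^{-1/3}\big)\ge1-\delta-M^{-1/3}.$$
On the event that the $X_i$ lie in distinct cells, the law of the sample coincides with that of a sample from the mixture. These two laws are thus within $2n^2/M$ of each other in total variation. Letting $M\to\infty$ concludes the proof. ∎

**Proof of Lemma 4.** The ratio $dW_\varepsilon/dW_0$ equals 1 on $[1,\tau]$ and $(1-\varepsilon)(v/\tau)^\varepsilon$ beyond $\tau$. Direct integration gives
$$\int\Big(\frac{dW_\varepsilon}{dW_0}-1\Big)\Big(\frac{dW_{\varepsilon'}}{dW_0}-1\Big)dW_0=\frac{\varepsilon\varepsilon'}{\tau(1-\varepsilon-\varepsilon')}.\tag{16}$$

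(a) The divergence bound follows from (16). Take $c=\tau^{-\varepsilon}$, which tends to 1. The remainder in (1) vanishes for $v\ge\tau$. For $v\le\tau$, it equals
$$v^{-1}\big(1-(v/\tau)^\varepsilon\big)\le\varepsilon v^{-1}\log(\tau/v)\le(\eta/\beta)v^{-1-\beta}\le Kv^{-(1+\beta)(1-\varepsilon)}.$$

(b) Let $z(v)=(\log(\tau/v))_+$, and define for $v\geq 1$
$$S_\pm(v)=\frac{(v/\tau)^{\pm\varepsilon}}{2v\cosh(\varepsilon z(v))}.$$
These functions decrease to 0, since $d\log S_\pm/d\log v\le-1+2\varepsilon$. Their sum is the survival function of $(W_\varepsilon+W_{-\varepsilon})/2$. By (16), the divergence of this law from $W_0$ is
$$\frac{2\varepsilon^4}{\tau(1-4\varepsilon^2)}\le\frac{3\varepsilon^4}\tau.$$

Let $\pi=S_+(1)=1-S_-(1)$, which tends to $1/2$ because $\varepsilon\log\tau\to0$. Let $Q_\pm$ have survival function
$$\frac{S_\pm(v)}{S_\pm(1)}=\frac{c\,v^{-(1\mp\varepsilon)}}{\cosh(\varepsilon z(v))},\qquad c=\cosh(\varepsilon\log\tau)\to1.$$
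The remainder in (1) vanishes for $v\ge\tau$. For $v\le\tau$,
$$1-\frac1{\cosh(\varepsilon z(v))}\le\frac{\varepsilon^2z(v)^2}2\le\frac{\varepsilon^2}{\beta^2}\Big(\frac\tau v\Big)^\beta\le v^{-\beta}\le\tau^{\beta\varepsilon}v^{-\beta(1\mp\varepsilon)}.$$
Since $c\tau^{\beta\varepsilon}\to1$ and $K\ge2$, both laws are admissible for large $\tau$. ∎

**Proof of Lemma 5.** Put $b=1/\lambda$. The assumption $\lambda<\lambda_\kappa$ means that
$$b>1-\kappa\qquad\text{and}\qquad(2\beta+1)\kappa>1+\beta-b.\tag{17}$$
Let $f(v)=v^{-2}$ and $h(v)=bv^{-1-b}$ be the densities of $\mathrm{Par}(1)$ and $\mathrm{Par}(\lambda)$. Let $\eta_0=1/(2+2b)$, and take $n$ so large that $\pi_n\le\eta_0$. Set $\tau=\infty$ if $b\ge1+\beta$, and $\tau=(\eta_0/\pi_n)^{1/(1+\beta-b)}$ otherwise. In both cases,
$$\pi_nv^{-b}\le\eta_0v^{-1-\beta},\qquad1\le v\le\tau.\tag{18}$$
Hence $f-\pi_nh\mathbb 1_{[1,\tau]}$ is nonnegative, with mass $a=1-\pi_n(1-\tau^{-b})\in[1/2,1]$. Let $Q_n$ be the law obtained by normalizing it. Its survival function is
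$$a^{-1}\big\{v^{-1}-\pi_n(v^{-b}-\tau^{-b})_+\big\}.$$
By (18), $Q_n$ is admissible with index 1.

Let $\pi_n'=\pi_n/(a+\pi_n)\sim\pi_n$. The mixture then has density proportional to $f+u$, where $u=\pi_nh\mathbb 1_{(\tau,\infty)}$. If $\tau=\infty$, it equals $\mathrm{Par}(1)$ and there is nothing more to prove.

Suppose that $\tau<\infty$. Normalizing $\sqrt{f+u}$ in $L^2$ at most doubles its distance to the unit vector $\sqrt f$. Also, for every $q\in[1,2]$,
$$(\sqrt{f+u}-\sqrt f)^2\le u\wedge(u^2/f)\le u^qf^{1-q}.$$
Provided $q(1-b)<1$, the squared Hellinger distance is therefore at most
$$4(\pi_nb)^q\int_\tau^\infty v^{q(1-b)-2}dv=O\big(\pi_n^q\tau^{q(1-b)-1}\big).$$
If $b>1/2$, take $q=2$. The bound is then $O\big(\pi_n^{(2\beta+1)/(1+\beta-b)}\big)$, which is $o(1/n)$ by (17). If $b\le1/2$, then (17) allows us to choose $q$ with $1<1/\kappa<q<1/(1-b)\le2$. The bound is then $O(\pi_n^q)=o(1/n)$. ∎
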